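\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\title{Inferring the Graph of Networked Dynamical Systems under Generic Colored Noise: An Exact Observability Threshold for Dense Random Networks with Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear Networked Dynamical System (NDS) on $N$ nodes is driven by Gaussian noise of unknown spatial covariance, and only $s$ nodes are recorded. The network is connected, and its interaction matrix is symmetric with constant row sums. Santos, Rente, Seabra and Moura showed that the graph among the recorded nodes can be inferred when all noise correlations are nearly equal. We replace this requirement by a condition on the network and the recorded set, under which the graph and its weights are consistently estimated for \emph{almost every} noise covariance. The condition holds: i) for arbitrary weights, with high probability, when a random fraction of order $\sqrt{\kappa\log N}$ of the nodes is recorded, where $\kappa$ is the largest squared entry of a unit eigenvector; ii) for almost all weights on any connected graph, when $s\geq N/2$. For Erd\H{o}s--R\'enyi graphs with edge probability $p\geq C_0\log N/\sqrt N$, and for almost all weights and covariances, we find the exact limit of feasibility. It is $N+e_S\leq s^2$, where $e_S$ is the number of edges among the recorded nodes. All guarantees are asymptotic in the number of samples.
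\end{abstract}

\noindent\textbf{Index Terms---} Network Inference, Partial Observability, Colored Noise, Identifiability, Random Graphs.

\section{Introduction}

Neural circuits, regulatory pathways and social groups consist of many units that influence one another through a network. An experiment usually records a small share of the units, and all units receive disturbances with common causes. Both effects create dependence between recorded nodes that are not linked. Structure identification asks when the true links can still be read from the time series.

For symmetric linear NDS with noise covariance $\sigma^2I$, latent nodes are well understood. The Granger estimator is structurally consistent on large random graphs \cite{MSS}. The difference of the lag-one and lag-three covariances recovers the observed block of the interaction matrix up to scale \cite{CWS}, and reaches a fixed entrywise accuracy with $O(\log N)$ samples \cite{VLV}. Other approaches assume non-Gaussian noise or no feedback into the latent nodes \cite{Geiger}, or correlations of a prescribed algebraic form \cite{VS}. For latent nodes together with an unknown covariance, the strongest guarantee we know is the feasibility theorem of Santos, Rente, Seabra and Moura \cite{SRSM,SRSM2}, recalled in \eqref{eq:old}. It applies to any observed set. However, it needs equal noise variances, and it forces the correlation coefficients of all pairs to agree within $1/d$, where $d$ is the largest degree in the observed graph.

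We show that no bound on the correlations is needed once enough nodes are observed, and we determine how many are enough. Under a condition on the network and the observed set, the covariances not covered by our guarantee form a null set (Theorem~\ref{th:feas}). The condition holds on broad classes of sparse and dense networks (Theorem~\ref{th:any}). Some such condition is unavoidable: on dense Erd\H{o}s--R\'enyi graphs with generic weights, the problem passes from feasible to impossible exactly when $N+e_S$ exceeds $s^2$ (Theorem~\ref{th:sharp}). For connected networks of known size, one estimator covers both the region of \cite{SRSM} and that of Theorem~\ref{th:any} (Corollary~\ref{co:both}).

Several ingredients are borrowed. The algorithm starts with Ho--Kalman realization \cite{HK}, and state-space methods were applied to topology identification in \cite{Coutino}. Realization reveals the observed parts of the eigenvectors only up to scale. Fixing the scales by orthonormality is the frame scaling problem \cite{KOPT,CC}, where the count $s(s+1)/2$ is familiar. Selecting a sparse matrix with given eigenspaces was studied under full observability in \cite{DER}. The converse uses the classical freedom in stochastic realizations \cite{Anderson} (see \cite{HYG} for networks), and an implicit function argument modeled on the strong spectral property \cite{SSP}. The main work here is to establish the required ranks for matrices confined to a given graph, and to exclude all competing supports.

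\section{Problem Formulation}

As in \cite{SRSM}, the state obeys
\begin{equation}\label{eq:model}
\mathbf y(n+1)=A\mathbf y(n)+\mathbf x(n+1),\qquad \mathbf x(n)\sim\mathcal N(0,\Sigma_x)\ \text{i.i.d.},
\end{equation}
where $A\in\R^{N\times N}$ is symmetric and nonnegative, and $A\one=\rho\one$ with $0<\rho<1$. Throughout, the process is stationary and the graph $G$ of the off-diagonal support of $A$ is connected. Thus
\[
A=\rho I-L,\qquad L=\sum_{ij\in E(G)}a_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,
\]
with \emph{weights} $a_{ij}>0$. The lag covariances are $R_t=A^tR_0$, where $R_0=AR_0A+\Sigma_x$. Their empirical versions are $\widehat R_t=\frac1n\sum_{\ell<n}\mathbf y(\ell+t)\mathbf y(\ell)^\top$.

We observe $C\mathbf y(n)$, where $C$ selects a set $S$ of $s$ nodes. The latent set is $H$, and $h=N-s$. We write $M_S=CMC^\top$. For a set $Y$ of pairs of nodes, $M_Y$ is the vector of the corresponding entries of $M$. The target is the induced graph $G_S$. It has $e_S$ edges, and its set $Z$ of non-edges has size $z$.

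A matrix estimator is \emph{structurally consistent} if thresholding its off-diagonal entries at a suitable level returns $G_S$ with probability tending to one as $n\to\infty$. Suppose that $\Sigma_x$ has constant diagonal $\sigma^2$ and that $\sigma^2_{\sf gap}=\sigma^2-\max_{i\neq j}[\Sigma_x]_{ij}>0$. The feasibility theorem of \cite{SRSM}, proved in \cite{SRSM2}, states that $[\widehat R_1-\widehat R_3]_S$ is structurally consistent if
\begin{equation}\label{eq:old}
\frac{\max_{i\neq j}[\Sigma_x]_{ij}-\min_{i\neq j}[\Sigma_x]_{ij}}{\sigma^2_{\sf gap}}\leq\frac{A^+_{\min}(1-\rho^2)}{2\rho(1+\rho^2)},
\end{equation}
where $A^+_{\min}$ is the least weight in $G_S$.

Let $\Theta_G$ be the set of pairs $(A,\Sigma_x)$ such that $A$ is as above, with graph $G$ and positive diagonal, and $\Sigma_x$ is positive definite with constant diagonal. It is an open subset of a vector space, so it carries Lebesgue measure. A graph estimator \emph{succeeds on $G$} if, for almost every parameter in $\Theta_G$, it outputs $G_S$ with probability tending to one as $n\to\infty$. We keep equal variances in this definition so that the converse holds inside the model of \cite{SRSM}. The positive results do not need them.

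\section{Feasibility under Generic Noise and Partial Observability}

The ambiguity caused by the unknown covariance is described by the linear space
\[
\cM_S(A)=\{M=M^\top:\ MA=AM,\ M\one=0,\ M_S=0\}.
\]
As Section~\ref{sec:alg} shows, the candidates for $A_S$ are the matrices $A_S+[AM]_S$ with $M\in\cM_S(A)$. We call $S$ \emph{resolving} for $A$ if, for every nonzero $M\in\cM_S(A)$, this candidate has strictly more nonzero off-diagonal entries than $A_S$. In particular, $S$ is resolving if $\cM_S(A)=0$.

Let $\cH_r=([R_{a+b}]_S)_{0\leq a,b<r}$ be the block Hankel matrix of observed covariances. We call $\Sigma_x$ \emph{regular} for $(A,S)$ if $\cH_N$ has rank $N$.

\begin{theorem}[Feasibility]\label{th:feas}
Let $S$ be resolving for $A$. For every regular $\Sigma_x$, the algorithm of Section~\ref{sec:alg}, which knows none of $N$, $\rho$, $\Sigma_x$, satisfies
\[
\widehat A_S\to A_S\ \text{in probability},\qquad \PP(\widehat G_S=G_S)\to1\qquad(n\to\infty).
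\]
Almost every covariance is regular, and so is almost every covariance with constant diagonal. For every $\Sigma_x\succeq0$, the matrix $\Sigma_x+\tau I$ is regular for all but at most $N$ values of $\tau\geq0$.
\end{theorem}

The last assertion concerns added white excitation. In \cite{SRSM} its variance $\tau$ must be large enough to restore \eqref{eq:old}. When $S$ is resolving, it can be arbitrarily small.

Next we exhibit resolving sets. Let $\kappa(A)$ be the maximum of $\|u\|_\infty^2$ over all unit eigenvectors $u$ of $A$.

\begin{theorem}[Resolving sets]\label{th:any}
\begin{enumerate}
\item[(a)] Let $A$ be any matrix of the model. Suppose that $S$ contains a random sample that includes each node independently with probability $\eta$. Then $\cM_S(A)=0$ with probability at least $1-2N^2\exp(-\eta^2/(64\kappa(A)))$.
\item[(b)] Let $G$ be any connected graph and $S$ any set with $s\geq N/2$. Then $\cM_S(A)=0$ for almost all weights on $G$.
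\end{enumerate}
\end{theorem}

Part (a) allows equal weights and repeated eigenvalues. For a ring with equal weights, $\kappa\leq2/N$, so $O(\sqrt{N\log N})$ random nodes suffice. For a random regular graph of fixed degree at least $3$ with equal weights, $\kappa\leq(\log N)^{O(1)}/N$ with high probability \cite{HY}, so $\sqrt N(\log N)^{O(1)}$ random nodes suffice.

\begin{corollary}[Enlarged feasibility region]\label{co:both}
If $N$ is known, there is one estimator that is structurally consistent in both of the following cases: i) the hypotheses of \cite{SRSM}, including \eqref{eq:old}, hold; ii) $\cM_S(A)=0$ and $\Sigma_x$ is regular.
\end{corollary}

On dense random graphs the algorithm is optimal down to a single node or edge.

\begin{theorem}[Exact threshold]\label{th:sharp}
There is an absolute constant $C_0$ with the following property. Let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $p\geq C_0\log N/\sqrt N$, and let $S$ be a deterministic set of $s\geq2$ nodes. With probability tending to one as $N\to\infty$:
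\begin{enumerate}
\item[(a)] If $N+e_S\leq s^2$, then $S$ is resolving for almost all weights on $G$. Hence the algorithm succeeds on $G$.
\item[(b)] If $N+e_S>s^2$, and $G'$ is any graph obtained from $G$ by adding one or more edges inside $S$, then no estimator succeeds on both $G$ and $G'$.
\end{enumerate}
Consequently, if $s^2p(1-p)\to\infty$, then
\begin{equation}\label{eq:opt}
\sup_{\rm estimators}\PP(\text{the estimator succeeds on }G)=\PP(N+e_S\leq s^2)+o(1).
\end{equation}
This remains true for estimators that are told $N$, $p$ and all edges of $G$ that meet $H$.
\end{theorem}

For fixed $p\in(0,1)$ we have $e_S\sim ps^2/2$, so the transition in \eqref{eq:opt} occurs at $s\sim\sqrt{2N/(2-p)}$.

A count explains the threshold. Put
\[
m=s(s+1)/2,\qquad k=N-1-m.
\]
There are $N-1$ unknown eigenvector scales, and orthonormality gives $m$ equations. This leaves $k$ free parameters, so a pattern of zeros should be informative only if it has more than $k$ entries. Since $m+z=s^2-e_S$,
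\begin{equation}\label{eq:count}
N+e_S\leq s^2\iff z>k.
\end{equation}

\section{Realization Based Structure Identification Algorithm}\label{sec:alg}

Let $\widehat\cH_r$ be the empirical version of $\cH_r$. If a step below is undefined, the output is arbitrary.

\medskip\noindent\textbf{Algorithm.}
\begin{enumerate}
\item Let $\widehat N$ be the number of singular values of $\widehat\cH_{\lceil\log n\rceil}$ that exceed $n^{-1/4}$.
\item Let the columns of $U$ be the $\widehat N$ leading left singular vectors of $\widehat\cH_{\widehat N+1}$. Let $B$ be the first block row of $U$. Obtain $U_-$ and $U_+$ by deleting the last and the first block row, respectively. Put $F=U_-^\dagger U_+$, and let $\Pi$ be the spectral projector of $F$ for its eigenvalue of largest real part.
\item For each set $Y$ of pairs in $S$, consider the following linear equations in a symmetric matrix $X$:
\begin{equation}\label{eq:sys}
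FX=XF^\top,\quad BXB^\top=I,\quad B\Pi XB^\top=\one\one^\top/\widehat N,\quad [BFXB^\top]_Y=0.
\end{equation}
Accept $Y$ if some $X$ with $\|X\|_F\leq\log n$ leaves a residual of Euclidean norm at most $n^{-1/4}$.
\item Take a largest accepted $Y$ and a corresponding $X$. Output $\widehat A_S=BFXB^\top$ and the graph $\widehat G_S$ whose non-edges are $Y$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:feas}]
\emph{Regular covariances.} Let $\cO_r$ stack $C,CA,\dots,CA^{r-1}$. Then
\[
\cH_r=\cO_r\,[\,R_0C^\top,\ AR_0C^\top,\ \dots,\ A^{r-1}R_0C^\top\,],
\]
so $\operatorname{rank}\cH_r\leq N$. Since $G$ is connected, $\rho$ is a simple eigenvalue. An eigenvector $u$ with $Cu=0$ would therefore be orthogonal to $\one$. Then $M=uu^\top$ would lie in $\cM_S(A)$ and have $[AM]_S=0$, which is excluded because $S$ is resolving. Hence $\cO_N$ has rank $N$.

For $\Sigma_x=I$, the matrix $R_0=(I-A^2)^{-1}$ commutes with $A$, so $\cH_N=\cO_NR_0\cO_N^\top$ has rank $N$. Thus some $N\times N$ minor of $\cH_N$ is a homogeneous polynomial of degree $N$ in $\Sigma_x$ that does not vanish at $I$. This proves the three assertions about regularity.

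\emph{Steps 1 and 2.} By Isserlis' formula and the geometric decay of $R_t$, each entry of $\widehat R_t$ has variance $O(1/n)$, uniformly in $t$. Hence $\|\widehat\cH_r-\cH_r\|=O_P(r/\sqrt n)$. For $r\geq N$, the $N$th singular value of $\cH_r$ is at least that of its submatrix $\cH_N$, which is positive. So $\PP(\widehat N=N)\to1$.

The column space of $\cH_{N+1}$ has an orthonormal basis $\cO_{N+1}T$ with $T$ invertible. By perturbation of singular subspaces, $U$ is within $O_P(n^{-1/2})$ of this basis after an orthogonal change of columns. Such a change does not affect Steps 3 and 4. Therefore, up to errors $O_P(n^{-1/2})$,
\[
B=CT,\qquad F=T^{-1}AT,\qquad \Pi=T^{-1}(\one\one^\top/N)T.
\]

\emph{The limiting equations.} Use these exact values and write $X=T^{-1}(I+M)T^{-\top}$. The first equation in \eqref{eq:sys} says that $AM=MA$, which implies $M\one=\mu\one$ for some $\mu$. The second says that $M_S=0$, and the third that $\mu=0$. Moreover $BFXB^\top=A_S+[AM]_S$. Since $S$ is resolving, the system is inconsistent for every $Y\neq Z$ with $|Y|\geq z$, and for $Y=Z$ its only solution is $M=0$.

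\emph{Steps 3 and 4.} On the ball $\|X\|_F\leq\log n$, empirical and exact residuals differ by $O_P(n^{-1/2}\log n)$. The residual of an inconsistent linear system is bounded away from zero. So, with probability tending to one, $Z$ is the unique largest accepted set. Its exact system has an injective coefficient map, so the selected $X$ converges to $T^{-1}T^{-\top}$, and $\widehat A_S\to A_S$.
\end{proof}

When $\cM_S(A)=0$, the same proof shows that the single system with $Y=\emptyset$ gives a consistent $\widehat A_S$. No search is then needed.

\begin{proof}[Proof of Corollary~\ref{co:both}]
Test whether $\widehat N=N$ and the coefficient map of \eqref{eq:sys} with $Y=\emptyset$ is injective with least singular value above $n^{-1/4}$. If so, output $\widehat A_S$. Otherwise output $[\widehat R_1-\widehat R_3]_S$.

If $\Sigma_x$ is not regular, the Cayley--Hamilton theorem gives $\operatorname{rank}\cH_r<N$ for all $r$. If it is regular, the kernel of the limiting coefficient map is $T^{-1}\cM_S(A)T^{-\top}$. So, with probability tending to one, the test passes exactly in case ii), where Theorem~\ref{th:feas} applies. In the rest of case i), the theorem of \cite{SRSM} applies.
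\end{proof}

\section{Resolving Sets in Arbitrary Networks}

We use the matrix Chernoff bound \cite{Tropp}: if independent positive semidefinite $d\times d$ matrices have norm at most $\kappa$, and their sum $W$ has $\mathbb EW\succeq\mu I$, then $W\succeq\frac\mu2I$ except with probability $de^{-\mu/(8\kappa)}$.

\begin{proof}[Proof of Theorem~\ref{th:any}(a)]
Consider the space of symmetric matrices that commute with $A$, with the Frobenius norm. Its dimension is at most $N^2$. The spectral projectors $P_\lambda$ of $A$ satisfy $\|P_\lambda\mathbf e_i\|^2\leq\kappa$. Hence every $M$ in this space obeys
\[
\|M\mathbf e_i\|^2=\sum_\lambda\|MP_\lambda\mathbf e_i\|^2\leq\sum_\lambda\|MP_\lambda\|_F^2\,\|P_\lambda\mathbf e_i\|^2\leq\kappa\|M\|_F^2.
\]
Write the sample as $S_1\cup S_2$, where $S_1,S_2$ are independent samples of a common rate $\eta'\geq\eta/2$. The quadratic form $\sum_{j\in S_2}\|M\mathbf e_j\|^2$ has mean $\eta'\|M\|_F^2$. So it dominates $\frac{\eta'}2\|M\|_F^2$, except with probability $N^2e^{-\eta'/(8\kappa)}$.

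Fix such an $S_2$. The form $\sum_{i\in S_1}\sum_{j\in S_2}M_{ij}^2$ is a sum over $i$ of independent forms of norm at most $\kappa$, and its mean dominates $\frac{\eta'^2}2\|M\|_F^2$. So it is positive definite, except with probability $N^2e^{-\eta'^2/(16\kappa)}$. When it is, $M_S=0$ forces $M=0$.
\end{proof}

For generic weights we argue by specialization. If a matrix depends polynomially on the parameters and has full rank at one point, then it has full rank almost everywhere. The chosen point may give zero weight to some edges.

Let $\mathcal P_N$ be the space of polynomials $q$ with $\deg q\leq N-1$ and $q(0)=0$. If $L$ has simple spectrum, $q\mapsto q(L)$ is a bijection from $\mathcal P_N$ onto the symmetric matrices that commute with $L$ and annihilate $\one$.

\begin{lemma}\label{le:gen}
For almost all weights on a connected graph, $L$ has simple spectrum and none of its eigenvectors has a zero entry.
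\end{lemma}

Generic simplicity is known \cite{PPP}. The argument below also gives the remaining part of Theorem~\ref{th:any}.

\begin{proof}[Proof of Lemma~\ref{le:gen} and Theorem~\ref{th:any}(b)]
Treat the weights as indeterminates, and let $\mathbb F$ be their field of real rational functions. The polynomial $\chi(x)=\det(xI-L)/x$ is monic in $x$, homogeneous, and of degree exactly one in each weight. Connectivity gives $\chi(0)\neq0$.

We claim that $\chi$ is irreducible over $\mathbb F$. Otherwise, by Gauss' lemma, $\chi=fg$ with $f,g$ homogeneous polynomials, monic of positive degree in $x$. Each weight occurs in exactly one factor. Each factor contains a weight, because $\chi(0)\neq0$. By connectivity, there are two adjacent edges whose weights $\alpha,\beta$ occur in different factors. Setting all other weights to zero gives
\[
x^2-2(\alpha+\beta)x+3\alpha\beta=(x-c\alpha)(x-c'\beta)
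\]
for constants $c,c'$. Then $c=c'=2$ and $cc'=3$, a contradiction.

So $\chi$ has nonzero discriminant, and every nonzero vector of $\one^\perp\subset\mathbb F^N$ is cyclic for $L$ on $\one^\perp$. This applies to $\mathbf e_i-\one/N$. Both properties survive almost every specialization, which proves the lemma.

Now let $q\neq0$ have coefficients in $\mathbb F$, with $\deg q\leq N-1$ and $q(0)=0$. It is coprime to $\chi$, so the kernel of $q(L)$ is $\mathbb F\one$. Thus $q(L)$ defines a nondegenerate symmetric form on $\mathbb F^N/\mathbb F\one$. If $q(L)_S=0$, then $s<N$, and the vectors $\mathbf e_i$, $i\in S$, span a totally isotropic subspace of dimension $s$. This forces $2s\leq N-1$. So for $2s\geq N$ the map $q\mapsto q(L)_S$ is injective over $\mathbb F$, and hence for almost all real weights.
\end{proof}

\section{The Threshold in Random Networks}

For a set $Y$ of pairs in $S$, define
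\[
\Lambda_Y:\mathcal P_N\to\R^{m+|Y|},\qquad q\mapsto\big(q(L)_S,\ [Lq(L)]_Y\big).
\]
This map depends polynomially on the weights. Note that $[AM]_S=-[LM]_S$ whenever $M_S=0$.

\subsection{Graphs on which the count is exact}

Let $Q$ be a connected loopless multigraph on $S=\{1,\dots,s\}$ with edge multiplicities at most two. Form $Q^*$ by subdividing each edge with a new latent node, and by attaching one further latent node to node $1$.

\begin{lemma}\label{le:gadget}
Let $Y$ be the set of double pairs of $Q$. There are positive weights on $Q^*$ for which $L$ has simple spectrum and $\Lambda_Y$ is injective.
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=1$ the graph is one edge, and $q(L)$ is a multiple of $L$, so the claim holds.

For $s\geq2$, choose $i\neq1$ such that $Q-i$ is connected, and let $J$ be the set of neighbors of $i$ in $Q$. Split the nodes of $Q^*$ into the set $V'$ of nodes of $(Q-i)^*$, and the star $V''$ formed by $i$ and its latent neighbors. Let $L'$ be the Laplacian on $V'$ given by induction. Let $L''$ be a Laplacian of the star that satisfies Lemma~\ref{le:gen} and has distinct weights $a_x$, indexed by the leaves.

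Each $j\in J$ is adjacent to one or two leaves, and these sets partition the leaves. Define $b_j\in\R^{V''}$ by $b_j=\mathbf e_x$ if there is one leaf $x$, and by $b_j=\frac13\mathbf e_x+\frac23\mathbf e_y$ if there are two leaves with $a_x<a_y$. Give the edges from $j$ to its leaves the weights $\varepsilon b_j$. Use $\delta L'$ on $V'$ and $L''$ on $V''$. Take $\delta>0$ so small that $\delta L'$ and $L''$ have no common nonzero eigenvalue.

At $\varepsilon=0$, the restriction of $L$ to $\one^\perp$ has simple spectrum. Its eigenvectors are of three kinds:
\begin{itemize}
\item \emph{old} modes, the nonconstant eigenvectors of $L'$;
\item \emph{star} modes $u_\ell$, the nonconstant eigenvectors of $L''$, with eigenvalues $\lambda_\ell$;
\item one \emph{slow} mode $\varphi$, with eigenvalue $0$, which is a nonzero constant on each of $V'$ and $V''$.
\end{itemize}
These eigenpairs are analytic in $\varepsilon$, and $L$ has simple spectrum for small $\varepsilon>0$. The eigenvalue equation shows that the restriction of the $\ell$th star mode to $V'$ is
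\begin{equation}\label{eq:pert}
\varepsilon\,(\delta L'-\lambda_\ell I)^{-1}\sum_{j\in J}(b_j^\top u_\ell)\,\mathbf e_j+O(\varepsilon^2).
\end{equation}

Expand $M=q(L)$ in the projectors $uu^\top$ of these modes, with the slow projector multiplied by $\varepsilon$. Keep two groups of rows of $\Lambda_Y$. The first consists of the rows that do not involve $i$. The second, after rescaling, consists of
\[
M_{ii},\qquad M_{ij}/\varepsilon\quad(j\in J),\qquad [LM]_{ij}/\varepsilon\quad(ij\in Y).
\]
Old modes are $O(\varepsilon)$ at $i$, so the resulting matrix has a finite limit as $\varepsilon\to0$. In the limit, the first group vanishes on the star and slow columns, and by induction it is injective on the old columns. It remains to show that the limiting second group is injective on the star and slow columns for small $\delta$. It suffices to check this in the further limit $\delta\to0$.

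The slow column contributes the same nonzero constant $\varphi(i)\varphi(j)$ to every row $M_{ij}/\varepsilon$, and zero to the other rows. Let $\mu_\ell$ be the star coefficients, and let $\nu$ be the slow coefficient times $-\varphi(i)\varphi(j)$. Put
\[
f=\nu\one+\sum_\ell\mu_\ell\,\frac{u_\ell(i)}{\lambda_\ell}\,u_\ell\in\R^{V''}.
\]
This change of variables is invertible, because $u_\ell(i)\neq0$. By \eqref{eq:pert} and $b_j^\top\one=1$, the kernel is described by
\[
(L''f)_i=0,\qquad b_j^\top f=0\quad(j\in J),\qquad b_j^\top L''f=0\quad(ij\in Y).
\]
For a leaf $x$ put $r_x=(L''f)_x=a_x(f_x-f_i)$. The first equation says that $\sum_xr_x=0$. If $j$ has one leaf $x$, then $f_x=0$, so $r_x=-a_xf_i$. If $j$ has two leaves $x,y$, then $r_x+2r_y=0$ and $r_x/a_x+2r_y/a_y=-3f_i$. Hence
\[
r_x=-2r_y=\frac{-3f_i}{1/a_x-1/a_y},\qquad r_x+r_y=\frac{-3f_i}{2(1/a_x-1/a_y)}.
\]
So $\sum_xr_x$ is a strictly negative multiple of $f_i$. It follows that $f_i=0$, then that every $r_x=0$, and finally that $f=0$. Choosing first $\delta$ and then $\varepsilon$ small completes the induction.
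\end{proof}

\subsection{Two properties of the random graph}

In this subsection $\sqrt N/2\leq s\leq2\sqrt N$, $p\geq C_0\log N/\sqrt N$, and $C_0$ and $N$ are large.

\begin{lemma}\label{le:match}
Fix a set $P$ of pairs in $S$ with $h/3\leq|P|\leq h$. With probability $1-o(1)$, the following holds for all $t:P\to\{1,2,3\}$ with $\sum t\leq h$ at once. There are disjoint sets $H_{ij}\subset H$, $ij\in P$, such that $H_{ij}$ consists of $t(ij)$ common neighbors of $i$ and $j$.
\end{lemma}

\begin{proof}
Increase $t$ until $\sum t=h$. Say that $x\in H$ \emph{covers} $ij$ if it is adjacent to both $i$ and $j$. We need a perfect matching between $H$ and the set that has $t(ij)$ copies of each pair. If there is none, Hall's theorem gives a set $D\subset H$ such that the pairs covered by its nodes have fewer than $|D|$ copies in total. The set $W\subset P$ of pairs not covered by $D$ then satisfies
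\begin{equation}\label{eq:hall}
|P\setminus W|<|D|,\qquad |H\setminus D|<3|W|.
\end{equation}
These conditions do not involve $t$.

Fix $W$ with $|W|=w$, and let $X$ count the pairs of $W$ covered by a given $x$. Janson's inequality \cite[Ch.~2]{JLR} states that $\PP(X=0)\leq\exp(-(\mathbb EX)^2/(2\bar\Delta))$. Here $\bar\Delta$ sums the probability that two intersecting pairs are both covered, over all ordered choices, equal pairs included. We have $\mathbb EX=p^2w$ and $\bar\Delta\leq p^2w+2sp^3w\leq3sp^3w$. So $\PP(X=0)\leq e^{-\gamma w}$ with $\gamma=p/(6s)\geq C_0\log N/(12N)$. These events are independent over $x$.

If $d=|D|\leq h/2$, then \eqref{eq:hall} gives $w\geq h/6$ and leaves at most $N^{2d}$ choices of $(D,W)$ for each $d$. If $d>h/2$, it leaves at most $N^{4w}$ choices for each $w$. The failure probability is at most
\[
\sum_{d\geq1}N^{2d}e^{-\gamma dh/6}+\sum_{w\geq1}N^{4w}e^{-\gamma wh/2}=o(1).\qedhere
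\]
\end{proof}

On this event, $G$ contains $Q^*$ for every $Q$ whose set of adjacent pairs is $P$, provided that $Q^*$ has at most $N$ nodes. Indeed, let $t$ be the multiplicity in $Q$, increased by one on a pair that contains node $1$.

\begin{lemma}\label{le:part}
Suppose that $h/3\leq\binom s2\leq h$. With probability $1-o(1)$, there is a partition $H=\bigcup_{i\in S}V_i$ such that:
\begin{enumerate}
\item[i)] $V_i$ consists of at least two neighbors of $i$, and $G[V_i]$ is connected;
\item[ii)] for $i\neq j$, some node of $V_i\cup V_j$ is adjacent to both $i$ and $j$;
\item[iii)] for $i\neq j$, the bipartite graph $G[V_i,V_j]$ is connected and contains a cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:match} to all pairs, with $\sum t=h$. Orient the complete graph on $S$ so that each out-degree is at least $\lfloor(s-1)/2\rfloor\geq s/3$. Let $V_i$ be the union of the sets $H_{ij}$ over arcs $i\to j$. This gives ii) and $|V_i|\geq s/3$, using only the edges between $S$ and $H$.

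Now reveal the edges inside $H$. The complete graph on $V_i$ and the complete bipartite graph on $V_i,V_j$ have second smallest Laplacian eigenvalue at least $s/3$. So in either graph, a set of $r$ nodes that is at most half of the nodes has at least $rs/6$ outgoing edges. By the Chernoff bound, fewer than two of them lie in $G$ with probability at most $e^{-prs/48}$. Since $s^2\sum_{r\geq1}N^re^{-prs/48}=o(1)$, all the graphs $G[V_i]$ and $G[V_i,V_j]$ are $2$-edge-connected with probability $1-o(1)$.
\end{proof}

\subsection{The feasible side}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(a)]
By Lemma~\ref{le:gen}, we may restrict attention to weights with simple spectrum.

Suppose first that $k\leq0$. Fix $S_0\subset S$ of the least size $s_0$ with $s_0(s_0+1)/2\geq N-1$, so that $s_0\sim\sqrt{2N}$. Fix a connected simple graph $Q$ on $S_0$ with $N-1-s_0$ edges. By Lemma~\ref{le:match}, applied to $S_0$, the graph $Q^*$ is a spanning subgraph of $G$ with probability $1-o(1)$. Lemma~\ref{le:gadget} and specialization give $\cM_S(A)\subset\cM_{S_0}(A)=0$ for almost all weights.

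By \eqref{eq:count}, the remaining case is $0<k<z$. Then $\sqrt N\leq s\leq\sqrt{2N}$, and Lemma~\ref{le:match} applies to the set of all pairs. For any set $Y$ of $k$ pairs, let $Q_Y$ be the complete graph on $S$ with the pairs of $Y$ doubled. The graph $Q_Y^*$ has $m+k+1=N$ nodes, so every $Q_Y^*$ is a spanning subgraph of $G$. Hence all these maps $\Lambda_Y$ are bijective for almost all weights.

Next, let $g\notin Y$ be an edge of $G_S$, and consider the linear map
\begin{equation}\label{eq:aug}
\mathcal P_N\times\R\ni(q,c)\longmapsto\big(q(L)_S,\ [Lq(L)+cL]_{Y\cup\{g\}}\big).
\end{equation}
Take the weights of Lemma~\ref{le:gadget} on $Q_Y^*$, and give $g$ a positive weight so small that $\Lambda_Y$ stays injective. Since $Q_Y^*$ has no edge inside $S$, we have $L_Y=0$. So an element of the kernel has $q=0$, and then $c=0$ because $L_g\neq0$. Thus, for almost all weights on $G$, all the finitely many maps \eqref{eq:aug} are injective.

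Fix such weights. Let $M=q(L)\in\cM_S(A)$, and suppose that the set $Z'$ of pairs at which $A_S+[AM]_S$ vanishes has size at least $z\geq k+1$. Then $[LM+L]_{Z'}=0$. If $Z'$ contained an edge $g$ of $G_S$, then $(q,1)$ would lie in the kernel of \eqref{eq:aug} for any $k$-subset $Y$ of $Z'\setminus\{g\}$. So $Z'=Z$. Then $\Lambda_Yq=0$ for any $k$-subset $Y$ of $Z$, and $M=0$. Hence $S$ is resolving. Theorem~\ref{th:feas} and Fubini's theorem show that the algorithm succeeds on $G$.
\end{proof}

\subsection{The impossible side}

Let $\cV$ be the vector space of pairs $(A,\Sigma_x)$ of symmetric matrices with $A\one\in\R\one$. We describe three moves on pairs with $\|A\|<1$ and $\Sigma_x\succ0$. For small values of its parameter, each move is smooth, keeps these properties, and preserves the law of the observed process. Each is the identity when its parameter is zero.

\medskip\noindent\emph{Rescaling.} Let $M\in\cM_S(A)$. Decompose $\R^N=E\oplus E^\perp$, where $E$ is spanned by $\one$ and the vectors $\mathbf e_i$, $i\in S$. In this decomposition, the block $M_{11}$ is zero. Put
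\[
T=\begin{pmatrix}I&0\\-DM_{21}&D\end{pmatrix},\qquad D=(I+M_{22}-M_{21}M_{12})^{-1/2}.
\]
Then $T(I+M)T^\top=I$, $CT=C$ and $T\one=\one$. The process $T\mathbf y(n)$ has the same observed part as $\mathbf y(n)$. Its parameters are $T\Sigma_xT^\top$ and $A'=TAT^{-1}=TA(I+M)T^\top$. So $A'$ is symmetric, $A'\one=\rho\one$, and
\begin{equation}\label{eq:move}
A'_S=A_S+[AM]_S.
\end{equation}

\noindent\emph{Rotation.} Let $K$ be skew-symmetric and supported on $H\times H$, with $K\one=0$. Replace $\mathbf y(n)$ by $e^K\mathbf y(n)$. This fixes $A_S$, and changes $A$ by $KA-AK$ to first order.

\medskip\noindent\emph{Change of latent covariance.} Let $\Delta$ be symmetric and supported on $H\times H$. Keep $A$, and replace $\Sigma_x$ by $\Sigma_x+\Delta-A\Delta A$. Then $R_0$ becomes $R_0+\Delta$. Since $\Delta C^\top=0$, every $[R_t]_S$ is unchanged, and so is the observed Gaussian law.

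\begin{lemma}\label{le:onto}
Suppose that $G$ has a partition as in Lemma~\ref{le:part}. For almost all $\rho$ and weights, the following maps are onto:
\begin{enumerate}
\item[i)] the map from $K$ to the entries of $KA-AK$ on the non-edges of $G$ that meet $H$;
\item[ii)] the map $\Delta\mapsto\operatorname{diag}(\Delta-A\Delta A)\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We specialize. For $x\in V_i$, give the edge $xi$ a weight $d_x\in(0,\rho)$, with the $d_x$ generic. Give all other edges weight zero.

i) For $x,y\in H$ and $j\in S$,
\[
[KA-AK]_{xy}=(d_x-d_y)K_{xy},\qquad [KA-AK]_{xj}=\sum_{y\in V_j}K_{xy}d_y.
\]
The prescribed values on non-edges inside $H$ determine $K$ on those pairs. We now choose $K$ on the edges. We use the fact that any vector with zero sum on a connected graph is the divergence of a flow on its edges.

Fix $i\neq j$, and regard $\phi_{xy}=d_xd_yK_{xy}$ as a flow between $V_i$ and $V_j$. Prescribing the entry $xj$ for $x\in V_i$, or the entry $xi$ for $x\in V_j$, amounts to prescribing the divergence of $\phi$ at $x$. By Lemma~\ref{le:part}~ii), at least one node carries no prescription, so the divergences can be made to sum to zero. Since $G[V_i,V_j]$ is connected, all prescriptions can be met.

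Adding a unit circulation along a cycle of $G[V_i,V_j]$ preserves the divergences. It changes $\sum_{x\in V_i,y\in V_j}K_{xy}$ by an alternating sum of distinct monomials $1/(d_xd_y)$, which is nonzero for generic $d_x$. Adding a suitable multiple, we make $\sum_{x\in V_i,y\in V_j}K_{xy}=0$.

After this is done for all $i\neq j$, the vector $K\one$ has zero sum on each $V_i$. A flow on the edges of the connected graph $G[V_i]$ cancels it. This last adjustment changes $KA-AK$ only on edges of $G$.

ii) Let a diagonal matrix $D$ annihilate the range. Then $D-ADA$ vanishes on $H\times H$. Its entry at distinct $x,y\in V_i$ is $-d_xd_yD_{ii}$, so $D_{ii}=0$ for all $i\in S$. Its diagonal entry at $x\in H$ is then $(1-A_{xx}^2)D_{xx}$. So $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b) and of \eqref{eq:opt}]
If $s<\lfloor\sqrt{N-1}\rfloor$, enlarge $S$ to a fixed set of that size. The hypothesis $N+e_S>s^2$ still holds, and the conclusion for the larger set implies the conclusion for the smaller one. By \eqref{eq:count}, we may therefore assume that $s\geq\lfloor\sqrt{N-1}\rfloor$ and $0\leq z\leq k$. Then $h/3\leq\binom s2\leq h$, and we work on the events of Lemmas~\ref{le:match} and~\ref{le:part}. They imply that $G$ is connected, and they do not depend on the edges inside $S$.

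\emph{A base point.} Let $Q_Z$ be the complete graph on $S$ with the pairs of $Z$ doubled. The graph $Q_Z^*$ has $m+z+1\leq N$ nodes, so it is a subgraph of $G$. On $Q_Z^*$, Lemma~\ref{le:gadget} makes $\Lambda_Z$ injective between spaces of dimension $m+z$, hence onto. Adding isolated nodes and allowing higher degrees for $q$ keeps it onto. So $\Lambda_Z$ is onto for almost all weights on $G$.

Choose $\theta_0=(A_0,\Sigma_0)\in\Theta_G$ at which the spectrum is simple, $\Lambda_Z$ is onto, and both maps of Lemma~\ref{le:onto} are onto. Near $\theta_0$ in $\cV$, the space $\cM_S(A)$ has constant dimension $k$ and a smoothly varying basis. Moreover, $M\mapsto[A_0M]_Z$ maps $\cM_S(A_0)$ onto $\R^Z$.

\emph{A retraction that preserves the law.} Let $\Phi(\theta,\xi)$ be the result of applying the three moves to $\theta\in\cV$. Here $\xi$ lists the coordinates of $M$ in that basis, together with $K$ and $\Delta$. Let $c(\theta)$ list three groups of constraints: the entries $A_Z$; the entries of $A$ on non-edges that meet $H$; and the differences $[\Sigma_x]_{ii}-[\Sigma_x]_{11}$, $i\geq2$. Then $\Theta_G$ is open in $\cV_G=\ker c$.

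The derivative of $c\circ\Phi$ in $\xi$ at $(\theta_0,0)$ is block triangular, because $K$ does not affect the first group and $\Delta$ affects only the third. Its diagonal blocks are onto, by \eqref{eq:move} and Lemma~\ref{le:onto}. Restrict $\xi$ to a subspace on which this derivative is bijective. For $\theta$ near $\theta_0$, the implicit function theorem gives a unique small $\xi(\theta)$ with $c(\Phi(\theta,\xi(\theta)))=0$, and it is smooth in $\theta$.

The map $\Psi(\theta)=\Phi(\theta,\xi(\theta))$ sends a neighborhood of $\theta_0$ into $\Theta_G$ and preserves the observed law. By uniqueness of $\xi(\theta)$, it is the identity on $\cV_G$ near $\theta_0$.

\emph{Two graphs with the same observations.} Since $\cV_G\subset\cV_{G'}$, the restriction of $\Psi$ to $\cV_{G'}$ is a submersion into $\cV_G$ near $\theta_0$. Preimages of null sets under a submersion are null. Also, $\Theta_{G'}$ meets every open neighborhood of $\theta_0$ in a nonempty open subset of $\cV_{G'}$, since the added edges can have small weights. If an estimator succeeded on both graphs, there would thus be $\theta\in\Theta_{G'}$ at which its output converges to $G'_S$, while at $\Psi(\theta)$ it converges to $G_S$. These parameters have the same observed law, a contradiction. This proves (b).

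\emph{The optimal success probability.} Return to the original set $S$. Part (a) gives the lower bound in \eqref{eq:opt}. For the upper bound, condition on the edges that are not inside $S$, on the events above. By (b), the graphs $G_S$ with $N+e_S>s^2$ for which a given estimator succeeds form an antichain under inclusion. Put $b=\binom s2$, and let $n_j$ of these graphs have $j$ edges. The LYM inequality \cite{Lubell} gives $\sum_jn_j/\binom bj\leq1$. So their total probability is
\[
\sum_jn_jp^j(1-p)^{b-j}\leq\max_j\PP(e_S=j),
\]
which tends to zero when $s^2p(1-p)\to\infty$.
\end{proof}

\section{Concluding Remarks}

For a connected symmetric NDS with a resolving observed set, the near equality of noise correlations required in \cite{SRSM} can be replaced by a condition that fails only on a null set. On dense Erd\H{o}s--R\'enyi graphs with generic weights, $N+e_S\leq s^2$ is the exact limit for any estimator.

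Three questions remain. We give no sample complexity bound: the algorithm must resolve all $N$ modes, and it may need far more data than $\widehat R_1-\widehat R_3$ does under \eqref{eq:old}. When $\cM_S(A)\neq0$, the algorithm searches over supports, and we do not know an efficient substitute. Finally, we have not determined the exact threshold for sparser graphs or for equal weights, where Theorem~\ref{th:any} gives only sufficient conditions.

\end{document}
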